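\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\beps}{\bm{\epsilon}}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{\bf A Short Proof of the Convergence Rate for\\ Deep Spatial Regression, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Li, Zhu, Ives, Radeloff and Wang (2023) bounds the risk of a sparse ReLU network fitted to data with spatially correlated Gaussian errors. We give a short proof that quotes no approximation, entropy or maximal inequality. A regrouping of local Taylor polynomials reduces the approximation step to a bounded number of multiplications, and one exponential moment controls the noise. The theorem is false as printed. It omits a lower bound on the number of nonzero weights, and its proof uses a matrix inequality that fails under long-range dependence, where we give a counterexample. With the weight budget that the original proof uses, we prove a bound for every covariance. It yields the printed rate, term for term, whenever that matrix inequality holds up to a constant, and it yields the printed consistency criterion without that inequality.
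\end{abstract}

\section{Introduction}

Neural networks are now a common tool for spatially referenced data, and their theory has to allow for correlated errors. \citet{li2023} studied least squares over sparse ReLU networks when the mean is a composition of smooth functions and the error is a Gaussian random field. Their Theorem~2 gives a rate in terms of the architecture, the intrinsic smoothness and the covariance. Our aim is to prove this result simply and from first principles. Other spatial network estimators are analysed by \citet{zhan2023} and \citet{thakur2024}, but we know of no second proof of this theorem.

Most of the work in the original proof is imported from \citet{sh2020}, whose Theorem~5 is still used in this way \citep{li2026}. Following \citet{yarotsky2017}, that theorem glues Taylor polynomials together with an approximate multiplication at every grid point. It also approximates the partition of unity itself and keeps the weights bounded at each stage. The textbook proof of \citet{pz2024} has an exact partition of unity, but still multiplies at every grid point. A second approach takes Taylor coefficients that are constant on cells. It must then either settle for an $L^p$ bound \citep{pv2018} or repair the error near cell boundaries \citep{lu2021,nagler2026}. The last two papers also use bit extraction, to reach sharper results for fully connected networks. Uniform approximation at bounded depth, with large weights, appears in \citet{ni2020}.

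On the statistical side, long memory is known to slow down nonparametric regression \citep{hh1990,wang1996,yang2001}. The bound of \citet{li2023} sees the covariance matrix $\Gamma_n$ only through $\tr(\Gamma_n^2)$, which can be of order $n$ even under long memory. For linear models, \citet{cdm2020} work with the sum of the leading eigenvalues. That quantity turns out to suit networks too.

Our proof makes three simplifications. First, we regroup the glued Taylor polynomials as \emph{one} polynomial with piecewise linear coefficients, which a network computes exactly. Only a bounded number of products remain, and cell boundaries need no attention. Second, the depth is then bounded, so we can ignore the constraint on the weights until one rescaling at the end. Third, we keep the negative quadratic term in the least squares inequality and use a single exponential moment. This replaces the normalised Gaussian maxima, the implicit inequality for the risk and the case distinction in the original argument. We do not prove the printed statement for all covariances, because it is false in that generality (Proposition~\ref{prop:false}).

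The individual devices are known. Squaring by zigzags is due to \citet{yarotsky2017}, with bounded-depth versions in \citet{pv2018} and \citet{lu2021}, who also share monomials among cells. The simplicial hat function is used by \citet{yarotsky2018}. Weights are rescaled by homogeneity in \citet{epgb2021} and \citet{nagler2026}. Retaining the quadratic term is the offset method of \citet{lrs2015}. Our rounding and composition steps are short forms of Lemmas~5 and~3 of \citet{sh2020}. What we add is the short route through these devices, the eigenvalue bound for the network estimator, and the correction.

Section~\ref{sec:model} recalls the model and the estimator, and Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} works out the bound for specific covariances, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Model and Estimator}\label{sec:model}

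The setting is that of \citet{li2023}. Notation is collected in Appendix~\ref{app:notation}.

\subsection{Model Setup}

At fixed sites $\bm s_1,\ldots,\bm s_n$ we observe covariates $\bm x_i\in[0,1]^d$ and responses
\[
y_i=f_0(\bm x_i)+e_1(\bm s_i)+e_2(\bm s_i).
\]
Here $e_1$ is a centred Gaussian field with covariance function $\gamma$, and $e_2$ is Gaussian white noise of variance $\sigma^2$. The two fields and the covariates are mutually independent. Thus the error vector $\beps$ is centred Gaussian with covariance $\Gamma_n+\sigma^2I_n$, where $\Gamma_n=[\gamma(\bm s_i,\bm s_j)]_{i,j}$.

\begin{assumption}\label{ass}
We have $f_0=\bm g_{L_*}\circ\cdots\circ\bm g_0$, where $\bm g_i:[a_i,b_i]^{r_i}\to[a_{i+1},b_{i+1}]^{r_{i+1}}$, $r_0=d$, $r_{L_*+1}=1$ and $[0,1]\subset[a_0,b_0]$. Each component of $\bm g_i$ is a $(\beta_i,C_i)$-H\"older smooth function of $\tilde r_i$ of its arguments.
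\end{assumption}

Put $\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1)$. The intrinsic smoothness and dimension $(\beta^*,r^*)$ are the pair $(\beta_i^*,\tilde r_i)$ with the smallest ratio $\beta_i^*/\tilde r_i$. We also write $\theta=\prod_{l=1}^{L_*}(\beta_l\wedge1)$.

\subsection{Deep Neural Network Estimator}

A network on $[0,1]^d$ with $L\ge1$ hidden layers and widths $\bm p=(d,p_1,\ldots,p_L,1)$ is a function $f(\bm x)=\bm z_{L+1}$, where
\begin{equation}\label{eq:net}
\bm z_0=\bm x,\qquad \bm z_{j+1}=W_j(\bm z_j-\bm v_j)_+\quad(0\le j\le L),\qquad \bm v_0=\bm 0.
\end{equation}
The class $\cF=\cF(L,\bm p,\tau,F)$ consists of the networks that have at most $\tau$ nonzero parameters and satisfy $\|f\|_\infty\le F$ and $\|W_j\|_\infty+|\bm v_j|_\infty\le1$ for all $j$. Here $\tau$ is a positive integer.

For an estimator $\widehat f$ with values in $\cF$, the risk and the optimisation error are
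\begin{align*}
R_n(\widehat f,f_0)&=\E\,\frac1n\sum_{i}\big(\widehat f(\bm x_i)-f_0(\bm x_i)\big)^2,\\
\Delta_n(\widehat f)&=\E\Big[\frac1n\sum_{i}\big(y_i-\widehat f(\bm x_i)\big)^2-\inf_{f\in\cF}\frac1n\sum_{i}\big(y_i-f(\bm x_i)\big)^2\Big].
\end{align*}
The parameter set is compact, so a least squares estimator $\widehat f_{\rm global}$ exists. It has $\Delta_n=0$.

\section{Theoretical Results}\label{sec:theory}

Let $\lambda_1(\Sigma)\ge\lambda_2(\Sigma)\ge\cdots$ be the eigenvalues of a covariance matrix $\Sigma$, continued by zeros, and put $\Lambda_H(\Sigma)=\sum_{j\le\lceil H\rceil}\lambda_j(\Sigma)$. For $H\ge1$,
\begin{equation}\label{eq:Lambda}
\Lambda_H(\Sigma)\le2H\lambda_1(\Sigma)\qquad\text{and}\qquad\Lambda_H(\Sigma)\le\sqrt{2H\tr(\Sigma^2)},
\end{equation}
the second by Cauchy--Schwarz. We begin with an oracle inequality.

\begin{theorem}\label{thm:oracle}
Let $H=\lceil\tau\log(3nQ^2)\rceil$, where $Q=(4\tau+4d)^{L+1}$. For every bounded $f_0$ and every estimator $\widehat f\in\cF$,
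\[
R_n(\widehat f,f_0)\le2\inf_{f\in\cF}\|f-f_0\|_\infty^2+\frac{50\sigma^2H+50\Lambda_H(\Gamma_n)+3}{n}+2\Delta_n(\widehat f).
\]
\end{theorem}

The main result follows once the infimum is bounded. Write
\[
N=\min_{1\le j\le L}p_j,\qquad H_n=LN\log(Ln^2)+L^2N\log(LN).
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $F\ge\max_i(C_i\vee1)$, $N\ge2$ and $\tau\asymp LN$. For every $\Gamma_n$ and every estimator $\widehat f\in\cF$,
\begin{equation}\label{eq:general}
R_n(\widehat f,f_0)\lesssim(N2^{-L})^{2\theta}+N^{-2\beta^*/r^*}+\frac{H_n+\Lambda_{H_n}(\Gamma_n)}{n}+\Delta_n(\widehat f).
\end{equation}
In particular, if
\begin{equation}\label{eq:cond}
\lambda_1(\Gamma_n)\lesssim1+n^{-1}\tr(\Gamma_n^2),
\end{equation}
then
\begin{equation}\label{eq:printed}
R_n(\widehat f,f_0)\lesssim(N2^{-L})^{2\theta}+N^{-2\beta^*/r^*}+\frac{(\tr(\Gamma_n^2)+n)H_n}{n^2}+\Delta_n(\widehat f).
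\end{equation}
In both bounds the first term can be omitted when $L\ge L_0$, a constant that depends only on the parameters in Assumption~\ref{ass}.
\end{theorem}

Inequality \eqref{eq:printed} is the conclusion of Theorem~2 of \citet{li2023}. Two of our hypotheses are missing from their statement, although their proof uses both.

The first is the lower bound on $\tau$. They write only $\tau\lesssim LN$, but they place in $\cF$ an approximating network with a budget of order $LN$. Some lower bound is necessary: if $\tau\le L$, one of the $W_j$ vanishes and $\cF$ contains only constants. We allow arbitrary positive constants in $\tau\asymp LN$.

The second is \eqref{eq:cond}. To bound the term $T_2$ in their Lemma~1, they use $\bm a^\top\Gamma_n\bm a\le n^{-1}\tr(\Gamma_n^2)|\bm a|^2$. As a matrix inequality this says $\lambda_1(\Gamma_n)\le n^{-1}\tr(\Gamma_n^2)$, which is stronger than \eqref{eq:cond}. Proposition~\ref{prop:false} shows that \eqref{eq:printed} can fail when \eqref{eq:cond} is dropped.

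Their consistency criterion holds without \eqref{eq:cond}. It takes $L\asymp\log n$, $N\asymp n^{r^*/(2\beta^*+r^*)}$, $\Delta_n\to0$ and
\[
\tr(\Gamma_n^2)=o\big(n^{(4\beta^*+r^*)/(2\beta^*+r^*)}(\log n)^{-3}\big).
\]
The last condition says that $H_n\tr(\Gamma_n^2)=o(n^2)$, so $R_n\to0$ by \eqref{eq:Lambda} and \eqref{eq:general}. Moreover, the depth need not grow. If $\lambda_1(\Gamma_n)\lesssim1$, then $L=L_0$ and $N\asymp(n/\log n)^{r^*/(2\beta^*+r^*)}$ give $R_n\lesssim(n^{-1}\log n)^{2\beta^*/(2\beta^*+r^*)}+\Delta_n$, which improves on their factor $(\log n)^3$.

\section{Examples}\label{sec:examples}

This section illustrates the role of \eqref{eq:cond}. The proofs of the theorems do not depend on it.

\begin{example}[Short memory]
Let $\gamma(\bm s,\bm s')=c(\bm s-\bm s')$ on $\bbR^k$, where $c$ is continuous, $c(\bm0)>0$ and $|c(\bm h)|\lesssim(1+|\bm h|)^{-k-1}$. Let the sites form a regular grid of mesh $\omega$ in $[0,D]^k$, with $D\ge1$. The absolute row sums of $\Gamma_n$ are $\lesssim1+\omega^{-k}$. Each row also has $\gtrsim1+\omega^{-k}$ entries above $c(\bm0)/2$. Hence
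\[
\lambda_1(\Gamma_n)\lesssim1+\omega^{-k}\lesssim n^{-1}\tr(\Gamma_n^2),
\]
and \eqref{eq:cond} holds. This covers exponential and Mat\'ern covariances on fixed and expanding domains, and so all the error fields simulated by \citet{li2023}.
\end{example}

\begin{example}[Long memory]
Let $s_i=i$ and $\gamma(s,s')=(1+|s-s'|)^{-\kappa}$ with $1/2<\kappa<1$. This is a covariance function, being a mixture of exponential ones, and $\tr(\Gamma_n^2)\asymp n$. For an integer $1\le H\le n$, we have $\Lambda_H(\Gamma_n)=\tr(P\Gamma_n)$ for an orthogonal projection $P$ of rank $H$. Put $b=n/H$. Bound the band $|i-j|\le b$ of $\Gamma_n$ by its row sums and the rest in Frobenius norm. This gives
\[
\Lambda_H(\Gamma_n)\lesssim Hb^{1-\kappa}+(Hnb^{1-2\kappa})^{1/2}=2n(H/n)^\kappa .
\]
For $r^*=1$, $L=L_0$ and $N\asymp(n/\log n)^{\kappa/(2\beta^*+\kappa)}$, the bound \eqref{eq:general} becomes
\[
R_n\lesssim(n^{-1}\log n)^{2\beta^*\kappa/(2\beta^*+\kappa)}+\Delta_n .
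\]
The exponent is the known minimax exponent for equispaced covariates under long memory; see \citet{wang1996} and \citet[Section~3.2]{cdm2020}.
\end{example}

For such a covariance the printed bound can fail even at $f_0=0$, whatever the covariates are.

\begin{proposition}\label{prop:false}
Let $s_i=i$, $\gamma(s,s')=(1+|s-s'|)^{-2/3}$ and $\sigma=1$. Let $f_0=0$, which satisfies Assumption~\ref{ass} with $L_*=1$, $\tilde r_i=1$, $\beta_i=3$ and $C_i=2$. Take $F=2$, $L=\lceil\log_2n\rceil$, $N=\lceil n^{1/7}\rceil$ and $\tau\asymp LN$. For $\widehat f=\widehat f_{\rm global}$, the right side of \eqref{eq:printed} is $O(n^{-18/21}(\log n)^3)$, whereas for all large $n$
\[
R_n(\widehat f_{\rm global},f_0)\gtrsim n^{-17/21}(\log n)^{-3}.
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The rate for sparse ReLU regression with Gaussian spatial errors follows from two elementary lemmas. One builds the approximating network at bounded depth, and the other bounds the noise by the leading eigenvalues of its covariance. The rate stated by \citet{li2023} holds for the usual short-memory models and must be replaced by \eqref{eq:general} in general. Our bound does not use the distribution of the covariates. The results of \citet{yang2001} suggest that it can be sharpened under long memory when the covariates are independent and identically distributed.

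\appendix
\section{Appendix}

\subsection{Notation and Definition}\label{app:notation}

We write $t_+=\max(t,0)$, applied to vectors coordinatewise. The Euclidean norm is $|\cdot|$. The largest absolute entry of a vector is $|\bm v|_\infty$, and that of a matrix is $\|W\|_\infty$. For functions, $\|\cdot\|_\infty$ is the supremum norm on the domain. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\sigma$, on the parameters in Assumption~\ref{ass} and on the constants in the hypotheses. In Appendix~\ref{app:main}, ``bounded'' means $O(1)$.

\begin{definition}
A function on a cube is $(\beta,C)$-H\"older smooth if its partial derivatives of orders $0,\ldots,m$, where $m=\lceil\beta\rceil-1$, are at most $C$ in absolute value, and those of order $m$ are H\"older continuous with exponent $\beta-m$ and constant $C$.
\end{definition}

Such a function $g$ satisfies $|g(\bm x)-g(\bm x')|\lesssim|\bm x-\bm x'|^{\beta\wedge1}$. By Taylor's theorem, its Taylor polynomial of degree $m$ at $\bm x'$ differs from $g(\bm x)$ by $O(|\bm x-\bm x'|^\beta)$.

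\subsection{Proof of Theorem~\ref{thm:oracle}}

For a function $f$, let $\bm u_f=(f(\bm x_i)-f_0(\bm x_i))_{i\le n}$. Let $H$ and $Q$ be as in Theorem~\ref{thm:oracle}.

\begin{lemma}\label{lem:noise}
If $\beps$ is centred Gaussian with covariance $\Sigma$ and is independent of the covariates, then
\[
\E\sup_{f\in\cF}\big\{4\langle\beps,\bm u_f\rangle-|\bm u_f|^2\big\}\le50\Lambda_H(\Sigma)+3 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: rounding.} At most $\tau$ units have a nonzero outgoing weight. By deleting or adding idle units, we may assume that every hidden layer has width $w=\tau+d$. There are then at most $2(L+1)w^2\le Q$ parameters. Round each parameter of $f\in\cF$ towards zero to a multiple of $h=1/(nQ)$, and call the result $\tilde f$. It is determined by $\tau$ pairs of a position and a value, so there are at most $(Q\cdot3nQ)^\tau\le e^H$ possible results. The layers \eqref{eq:net} of $f$ and $\tilde f$ satisfy
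\begin{align*}
|\bm z_{j+1}|_\infty&\le w(|\bm z_j|_\infty+1),\\
|\bm z_{j+1}-\tilde{\bm z}_{j+1}|_\infty&\le wh(|\bm z_j|_\infty+1)+w(|\bm z_j-\tilde{\bm z}_j|_\infty+h).
\end{align*}
By induction, $|\bm z_j|_\infty\le(4w)^j$ and $|\bm z_j-\tilde{\bm z}_j|_\infty\le h(4w)^j$. Hence $\|f-\tilde f\|_\infty\le1/n$, and $\tilde{\bm u}=\bm u_{\tilde f}$ satisfies $|\bm u_f-\tilde{\bm u}|\le n^{-1/2}$.

\emph{Step 2: an exponential moment.} Condition on the covariates. We may assume that $\Lambda=\Lambda_H(\Sigma)$ is positive. Write $\beps=\bm\xi+\bm\zeta$, where $\bm\xi$ is the projection of $\beps$ on the $H\wedge n$ leading eigenvectors of $\Sigma$. Then $\E|\bm\xi|^2=\Lambda$, and the covariance of $\bm\zeta$ has no eigenvalue above $\Lambda/H$. Since $|\bm u_f|^2\ge|\tilde{\bm u}|^2/2-1$ and $4\langle\bm\xi,\tilde{\bm u}\rangle\le16|\bm\xi|^2+|\tilde{\bm u}|^2/4$,
\[
4\langle\beps,\bm u_f\rangle-|\bm u_f|^2\le1+\frac{4|\beps|}{\sqrt n}+16|\bm\xi|^2+Z_{\tilde f},\qquad
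Z_{\tilde f}=4\langle\bm\zeta,\tilde{\bm u}\rangle-\frac{|\tilde{\bm u}|^2}{4}.
\]
For $t=H/(32\Lambda)$ we have $\E e^{tZ_{\tilde f}}\le\exp\{(8t^2\Lambda/H-t/4)|\tilde{\bm u}|^2\}=1$. Jensen's inequality gives
\[
\E\max_{\tilde f}Z_{\tilde f}\le\frac1t\log\sum_{\tilde f}\E e^{tZ_{\tilde f}}\le\frac Ht=32\Lambda .
\]
Finally, $4\E|\beps|/\sqrt n\le4\sqrt{\lambda_1(\Sigma)}\le2\Lambda+2$. Adding the four terms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix $f\in\cF$ and put $\bm u=\bm u_{\widehat f}$. By the definition of $\Delta_n$,
\[
\E|\beps-\bm u|^2\le\E|\beps-\bm u_f|^2+n\Delta_n(\widehat f).
\]
Expand the squares, use $\E\langle\beps,\bm u_f\rangle=0$, and multiply by two. This gives
\[
nR_n(\widehat f,f_0)=\E|\bm u|^2\le2n\|f-f_0\|_\infty^2+2n\Delta_n(\widehat f)+\E\big[4\langle\beps,\bm u\rangle-|\bm u|^2\big].
\]
Now apply Lemma~\ref{lem:noise}, noting that $\Lambda_H(\Gamma_n+\sigma^2I_n)\le\Lambda_H(\Gamma_n)+\sigma^2H$.
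\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:approx}
Under Assumption~\ref{ass} there is an integer $A\ge1$, depending only on the parameters there, with the following property. If $M\ge2$ is an integer, $L\ge A$, $N\ge AM$, $\tau\ge AM+2L$ and $F\ge C_{L_*}$, then some $f\in\cF$ satisfies $\|f-f_0\|_\infty\lesssim M^{-\beta^*/r^*}$.
\end{lemma}

\begin{proof}
Consider compositions of affine maps with a ReLU between consecutive maps. Call one an \emph{$M$-network} if it has $O(1)$ layers, $O(M)$ units and nonzero parameters, and parameters of size at most $M^{O(1)}$. A bounded number of $M$-networks can be composed, run in parallel or combined linearly, and the result is an $M$-network. Indeed, the identity $t=t_+-(-t)_+$ joins two networks, or lengthens one by a layer, at the cost of a constant factor in size. Maxima and minima are also available, since $s\vee t=s+(t-s)_+$.

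\emph{Step 1: products.} On $[0,1]$ let $q(t)=t(1-t)$. Let $J$ be the piecewise linear interpolant of $q$ at the points $j/M$, and let $T(t)=\operatorname{dist}(Mt,2\mathbb Z)\in[0,1]$. Both $J$ and $T$ are combinations of the functions $(t-j/M)_+$, $0\le j<M$, with coefficients $O(M)$, so they are $M$-networks. On $[j/M,(j+1)/M]$ we have $q(t)-J(t)=M^{-2}q(Mt-j)$. Since $q(t)=q(1-t)$, this says $q=J+M^{-2}q\circ T$. Iterating $k$ times,
\[
q=\sum_{j=0}^{k-1}M^{-2j}J\circ T^{\circ j}+M^{-2k}q\circ T^{\circ k}.
\]
So for each fixed $k$, an $M$-network computes $q$ with error $O(M^{-2k})$. After affine changes of input and output, the same is true of $t^2$ on any bounded interval. It is then true of $st=\{(s+t)^2-(s-t)^2\}/4$ for bounded $s,t$. Multiplying one factor at a time, it is true of any product of a bounded number of bounded factors.

\emph{Step 2: one smooth function.} Let $g$ be $(\beta,C)$-H\"older smooth on a cube in $\bbR^r$. After an affine change of variables the cube is $[0,1]^r$. The hat function
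\[
\phi(\bm z)=\big(1-\max(0,z_1,\ldots,z_r)+\min(0,z_1,\ldots,z_r)\big)_+
\]
is a network of bounded size, and it vanishes when $|\bm z|_\infty\ge1$. It equals the length of the interval $\{t\in[0,1):\bm z+(t,\ldots,t)\in[0,1)^r\}$. The integer translates of $[0,1)^r$ tile $\bbR^r$, so $\sum_{\bm\nu\in\mathbb Z^r}\phi(\bm z-\bm\nu)=1$.

Let $K=\lceil M^{1/r}\rceil$. For $\bm\nu\in\{0,\ldots,K\}^r$, expand the Taylor polynomial of $g$ at $\bm\nu/K$ in monomials, $P_{\bm\nu}(\bm x)=\sum_{\bm\alpha}c_{\bm\nu,\bm\alpha}\bm x^{\bm\alpha}$. The degrees are below $\beta$ and the coefficients are bounded. Exchanging the two sums gives
\begin{equation}\label{eq:regroup}
\sum_{\bm\nu}\phi(K\bm x-\bm\nu)P_{\bm\nu}(\bm x)=\sum_{\bm\alpha}\psi_{\bm\alpha}(\bm x)\,\bm x^{\bm\alpha},\qquad
\psi_{\bm\alpha}(\bm x)=\sum_{\bm\nu}c_{\bm\nu,\bm\alpha}\,\phi(K\bm x-\bm\nu).
\end{equation}
For $\bm x\in[0,1]^r$, the left side is a convex combination of Taylor polynomials whose centres satisfy $|\bm x-\bm\nu/K|_\infty<1/K$. It is therefore $g(\bm x)+O(K^{-\beta})$. On the right, each $\psi_{\bm\alpha}$ is bounded and is itself an $M$-network, because it has $(K+1)^r\le3^rM$ terms. Only a bounded number of products remain. Step~1 with $2k\ge\beta/r$ thus gives an $M$-network within $O(M^{-\beta/r})$ of $g$. We clip its output to $[\min g,\max g]$, which does not increase the error.

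\emph{Step 3: composition.} Apply Step~2 to every component of every $\bm g_i$, and compose the results into an $M$-network $\Phi$. The clipping keeps each stage in the domain of the next, and gives $\|\Phi\|_\infty\le C_{L_*}\le F$. The uniform error $\delta_i$ after stage $i$ satisfies
\[
\delta_i\lesssim M^{-\beta_i/\tilde r_i}+\delta_{i-1}^{\beta_i\wedge1},\qquad\delta_{-1}=0.
\]
Since $t\mapsto t^{\beta_i\wedge1}$ is subadditive, $\|\Phi-f_0\|_\infty\lesssim\sum_iM^{-\beta_i^*/\tilde r_i}\lesssim M^{-\beta^*/r^*}$.

\emph{Step 4: bounded weights.} Let $\Phi$ consist of $D$ affine maps. Choose a bounded integer $m\ge1$ such that all parameters have size at most $B/2$, where $B=M^m$. In the $j$th map, divide the matrix by $B$ and the bias by $B^j$. All parameters now have size at most $1/2$, and by positive homogeneity the output is $\Psi=M^{-mD}\Phi$. Use the last map and its negative to form a $D$th hidden layer that holds $\Psi_+$ and $(-\Psi)_+$.

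Two layers without biases multiply a nonnegative number by $M$: send it to $2M$ units with weight $1/2$, then add these with weight $1$. Do this $mD$ times to both $\Psi_+$ and $(-\Psi)_+$. Copy the two results forward with weight $1$ up to the $L$th hidden layer, and output their difference, which is $\Phi$. This requires $L\ge D+2mD$, width $O(M)$ and at most $O(M)+2L$ nonzero parameters. Only the first $D$ hidden layers have biases, and their outgoing weights have size at most $1/2$. Hence $\|W_j\|_\infty+|\bm v_j|_\infty\le1$ for all $j$. After adding idle units we have $\Phi\in\cF$, provided $A$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\tau\ge cLN$ with $0<c\le1$. Put $L_0=A$ and $M=\lfloor cN/(2A)\rfloor$. If $M\ge2$, then $cN\ge4$, so $\tau\ge AM+2L$ and $N\ge AM$. If also $L\ge L_0$, Lemma~\ref{lem:approx} gives
\[
\inf_{f\in\cF}\|f-f_0\|_\infty^2\lesssim N^{-2\beta^*/r^*}.
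\]
In the remaining cases take $f=0$, whose squared error is at most $C_{L_*}^2$. This is $O(N^{-2\beta^*/r^*})$ if $M<2$, and it is $O((N2^{-L})^{2\theta})$ if $L<L_0$.

Since $\tau\lesssim LN$ and $N\ge2$, we have $H\lesssim H_n$. The eigenvalues are decreasing, so $\Lambda_H(\Gamma_n)\le\lceil H/H_n\rceil\Lambda_{H_n}(\Gamma_n)$. Theorem~\ref{thm:oracle} now gives \eqref{eq:general}. Under \eqref{eq:cond}, the first inequality in \eqref{eq:Lambda} turns \eqref{eq:general} into \eqref{eq:printed}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:false}}

Here $\theta=1$, $\beta^*/r^*=3$, $\tr(\Gamma_n^2)\asymp n$ and $H\asymp H_n\asymp n^{1/7}(\log n)^3$. So the right side of \eqref{eq:printed} is $O(n^{-6/7}(\log n)^3)$.

For the lower bound, put $\bm u=\bm u_{\widehat f}$ and $S=\sum_i\epsilon_i$. Every entry of $\Gamma_n$ is at least $n^{-2/3}$, so $\E|S|\ge\sqrt{2/\pi}\,n^{2/3}$. For large $n$, the class $\cF$ contains every constant $c\in[-1/4,1/4]$: use one unit in the last hidden layer, with bias $-1/2$ and outgoing weight $2c$. The response vector is $\beps$, and $\widehat f$ fits it at least as well as $c$ does. Therefore
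\[
2\langle\beps,\bm u\rangle\ge2cS-nc^2 .
\]
Choosing $c=\operatorname{sign}(S)\,n^{-1/3}/4$ gives $\E\langle\beps,\bm u\rangle\ge n^{1/3}/8$.

The row sums of $\Sigma=\Gamma_n+I_n$ are $O(n^{1/3})$, so $50\Lambda_H(\Sigma)\le C'Hn^{1/3}$ for a constant $C'$. For $t>0$, Lemma~\ref{lem:noise} applied to $t\beps$ gives
\[
nR_n(\widehat f,f_0)=\E|\bm u|^2\ge4t\,\E\langle\beps,\bm u\rangle-50t^2\Lambda_H(\Sigma)-3\ge\Big(\frac t2-C'Ht^2\Big)n^{1/3}-3 .
\]
With $t=1/(4C'H)$ the right side is $n^{1/3}/(16C'H)-3$. For large $n$ this is of order $n^{4/21}(\log n)^{-3}$, which proves the proposition. \qed

\end{document}
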